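# Probe Complexity of Sparse Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a sparse linear complementarity problem $\mathrm{LCP}(M,q)$ must be read in order to find a sparse solution. The algorithm is told which entries of $q$ are negative, and a probe reveals one entry of $q$ with the corresponding row and column of $M$. Suppose that each row and column has a bounded number of nonzero entries. If some solution has at most $s$ nonzero entries, a lemma of Sumita, Kakimura and Makino implies that $2^{O(s)}$ probes suffice. We show that $O(s^2)$ probes suffice for solvable linear programs all of whose optimal primal-dual pairs have at most $s$ nonzero entries, whatever the dimension and the coefficients. Already with six nonzero entries per row and column, this is optimal for deterministic algorithms, and optimal up to a factor $O(\log s)$ for randomized ones. A second algorithm solves the same programs in time $2^{O(\sqrt{s\log s})}$ times a polynomial in the bit length of an entry. In contrast, symmetric positive definite matrices require $2^{\Omega(s)}$ probes, although the solution is then unique.

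## 1 Introduction

An instance $\mathrm{LCP}(M,q)$ of the *linear complementarity problem* consists of an $n\times n$ matrix $M$ and an $n$-vector $q$. A solution is a vector $z$ with

$$z\ge 0,\qquad w:=Mz+q\ge 0,\qquad z^\top w=0. \tag{1}$$

The instance is *monotone* if $z^\top Mz\ge0$ for all $z$; see [6] for background. The basic example is the linear program $\min\{f^\top x\mid Ax\ge b,\ x\ge0\}$. Its optimal primal-dual pairs are the solutions of (1) for the skew-symmetric instance

$$M=\begin{bmatrix}O&-A^\top\\ A&O\end{bmatrix},\qquad q=\begin{bmatrix}f\\-b\end{bmatrix}. \tag{2}$$

Sumita, Kakimura and Makino [11] studied instances with at most $r$ nonzero entries per row and $c$ per column. They showed that an *$s$-sparse* solution, one with at most $s$ nonzero entries, can be found in $((r+c)rcs)^{O(cs)}n^{O(1)}$ time. Their algorithm starts from the set $T=\{i\mid q_i<0\}$ and searches the graph $G$ in which distinct indices $i,j$ are adjacent if $M_{ij}\ne0$ or $M_{ji}\neq 0$. We write $\Delta\ge1$ for a bound on the degrees of $G$; one may take $\Delta=r+c$.

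Once $T$ is known, an $s$-sparse solution can be *verified* by reading at most $(\Delta+1)s$ rows and columns, however large $n$ is. In this paper, we ask how many must be read to *find* one. The question is natural for monotone instances. They are solvable in time polynomial in the whole input, but they may be so large that rows and columns can only be generated on demand.

A *local algorithm* is given $n$, $s$, $\Delta$ and $T$. It may *probe* any index $i$, and then learns $q_i$ and the nonzero entries of row $i$ and column $i$, with their positions. It must output the nonzero entries of a solution. A randomized algorithm must succeed with probability at least $1/2$ on every instance of the class considered.

Lemma 4 of [11] gives a first bound. It implies that every index in the support of a support-minimal solution is joined to $T$ by a path each of whose edges has an end in that support. So if an $s$-sparse solution exists, it suffices to probe the indices within distance $2s$ of $T$. Since $|T|\le(\Delta+1)s$, there are $(\Delta+1)^{O(s)}$ of them.

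Our main result is that the correct bound for linear programming is quadratic. If $M$ is skew-symmetric, the instance is solvable, and every solution is $s$-sparse, then $(\Delta+1)^2s(s+1)$ probes suffice (Theorem 6). This covers every linear program whose optimal primal-dual pair is unique and $s$-sparse. No condition number enters the bound. Conversely, for $\Delta=6$, deterministic algorithms need $\Omega(s^2)$ probes on this class, and randomized algorithms need $\Omega(s^2/\log s)$ (Theorem 11).

The algorithm of Theorem 6 spends exponential time in choosing its probes. By making more probes, we obtain for fixed $\Delta$ a running time of $2^{O(\sqrt{s\log s})}L^{O(1)}$, where $L$ bounds the bit length of an entry (Theorem 9). We do not know whether time polynomial in $s$ and $L$ is possible. Under a strict complementarity assumption, both algorithms extend to a skew-symmetric matrix plus a nonnegative diagonal one.

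On the other hand, convexity and uniqueness alone do not help. For symmetric positive definite matrices, the exponential search of [11] is unavoidable, even when the solution is strictly complementary (Theorem 14). The same holds for linear programs if only *some* solution is promised to be sparse (Proposition 15). Table 1 summarizes the bounds.

**Table 1.** Number of probes for solvable instances and fixed $\Delta\ge 6$.

| Matrix | Promised to be $s$-sparse | Probes |
|---|---|---|
| arbitrary | some solution | $2^{O(s)}$ (from [11]) |
| Z-matrix | some solution | $O(s)$ (from [4]) |
| skew-symmetric | every solution | $\Theta(s^2)$ deterministic, $\Omega(s^2/\log s)$ randomized (**Theorems 6, 11**) |
| skew-symmetric | some solution | $2^{\Theta(s)}$ (Proposition 15) |
| symmetric positive definite | the unique solution | $2^{\Theta(s)}$ (**Theorem 14**) |

The exact local algorithms known to us depend on a support that only grows. For Z-matrices, whose off-diagonal entries are nonpositive, Chandrasekaran's algorithm [4] never leaves the support of the least solution. Martínez-Rubio, Wirth and Pokutta [10] obtain fast algorithms of this kind for symmetric positive definite Z-matrices. Our lower bound shows that linear programs can force an algorithm to spend most of its probes outside the support and its neighbors.

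The closest work on queries concerns zero-sum games. A strict saddlepoint of an $n\times n$ matrix can be found by reading $O(n)$ entries [1]. Maiti, Boczar, Jamieson and Ratliff [9] find all equilibria by reading $O(nk^5\,\mathrm{polylog}\,n)$ entries, where $k$ bounds the union of the equilibrium supports. Our parameter is the analogue of theirs, but their matrices are dense and their bound necessarily grows with $n$. Zhang and Sandholm [12] show that finding a certificate for a game tree can take time exponential in the size of the smallest one. Proposition 15 is the same phenomenon.

Our first algorithm combines two known ideas. One is Clarkson's observation that the constraints violated by the optimum of a relaxation include a constraint of the optimal basis [5]. The other is the proof that decision tree depth is at most the square of certificate complexity [2, 3]. Our quadratic lower bounds imitate the AND-OR trees that make the latter inequality tight.

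We use the following notation. Let $[n]=\{1,\dots,n\}$, and let $S_z$ be the support of $z$. For $P\subseteq[n]$, let $N[P]$ consist of $P$ and its neighbors in $G$. Subvectors and submatrices are written $z_P$ and $M_{PQ}$. In running times, the data are rational and an operation on indices has unit cost.

Section 2 presents the two algorithms. Section 3 proves the quadratic lower bounds, and Section 4 the exponential ones.

## 2 Local algorithms

We work with a class slightly larger than the skew-symmetric matrices.

▶ **Definition 1.** A matrix $M$ is *skew-diagonal* if $M+M^\top$ is diagonal and nonnegative. A solution $z^*$, with $w^*=Mz^*+q$, is *strict* if for every $i$ at least one of $z^*_i$, $w^*_i$ and $M_{ii}$ is positive.

Throughout this section $M$ is skew-diagonal. The complementarity gap is then separable:

$$\varphi(z):=z^\top(Mz+q)=\sum_i\left(q_iz_i+M_{ii}z_i^2\right). \tag{3}$$

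▶ **Lemma 2.** *Let $z^*$ be a strict solution with support $S$. Let $z\ge0$ and $w=Mz+q$ satisfy $\varphi(z)\le0$ and $w_S\ge0$. Then $S_z\subseteq S$ and $w_S=0$. In particular, these conclusions hold for every solution $z$.*

**Proof.** Expanding $(z-z^*)^\top(w-w^*)=\sum_iM_{ii}(z_i-z_i^*)^2$ gives

$$z^\top w^*+(z^*)^\top w+\sum_iM_{ii}(z_i-z^*_i)^2=\varphi(z)\le0 .$$

Every summand on the left is nonnegative, so all of them vanish. Hence $w_S=0$. If $i\notin S$, then $w_i^*>0$ or $M_{ii}>0$, and in both cases $z_i=0$. ◀

▶ **Lemma 3.** *A solvable skew-symmetric instance has an $s$-sparse strict solution if and only if all its solutions are $s$-sparse.*

**Proof.** By Lemma 2, it suffices to show that a strict solution exists. By (3), the solutions are the optima of $\min\{q^\top z\mid Mz+q\ge0,\ z\ge0\}$, and this program is its own dual. The Goldman–Tucker theorem [7] states that a linear program with an optimum has a strictly complementary optimal pair. Here this gives solutions $x,y$ with $x+My+q>0$ and $y+Mx+q>0$. Then $(x+y)/2$ is a strict solution. ◀

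For the rest of the section, fix an $s$-sparse strict solution $z^*$ with support $S$, and put $\sigma=(\Delta+1)s$. We have $|N[S]|\le\sigma$. We also have $T\subseteq N[S]$, since $q_i=w_i^*\ge0$ for $i\notin N[S]$.

▶ **Definition 4.** Let $P\supseteq T$. A *candidate* for $P$ is a vector $z\ge0$ with $S_z\subseteq N[P]$, $(Mz+q)_P\ge0$ and $\varphi(z)\le0$.

The candidates are known once $N[P]$ has been probed. They are described by linear constraints and one convex quadratic inequality. Convex quadratic programming is solvable in polynomial time [8]. Hence, in time polynomial in $|N[P]|$ and $L$, we can find a candidate satisfying any of the additional linear constraints used below, or decide that there is none.

▶ **Lemma 5.** *Let $P\supseteq T$.*

*(a) Setting the entries outside $N[P]$ to zero turns any solution into a candidate.*

*(b) If $z$ is a candidate, every $i$ with $(Mz+q)_i<0$ belongs to $N[S_z]\setminus P$. If there is no such $i$, then $z$ is a solution.*

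**Proof.** (a) The rows in $P$ are unaffected. The terms removed from (3) are nonnegative, since their indices are not in $T$.

(b) The rows in $P$ are nonnegative by definition. A row $i\notin P\cup N[S_z]$ has value $q_i\ge0$. If all rows are nonnegative, then $0\le z^\top(Mz+q)=\varphi(z)\le0$. ◀

By Lemmas 2 and 5, a candidate that leaves $S$ exposes a new element of $S$. We cannot recognize that element, so we choose the candidate with as small a support as possible and take all its neighbors.

**Algorithm A**

**Step 0:** Set $P=T$.

**Step 1:** Probe the unprobed indices of $N[P]$. Find a candidate $z$ for $P$ with minimum $|S_z|$, by trying supports in order of size.

**Step 2:** If $N[S_z]\subseteq P$, return $z$. Otherwise set $P\leftarrow P\cup N[S_z]$ and go to Step 1.

By Lemma 5(a), the candidate in Step 1 exists, and its support is no larger than that of any solution. In particular $|S_z|\le s$. By Lemma 5(b), the returned vector is a solution, and hence a sparsest one.

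Consider an iteration with $S_z\not\subseteq S$. By Lemma 2, some $i\in S$ has $(Mz+q)_i<0$. By Lemma 5(b), this $i$ is newly added to $P$. Thus there are at most $s$ such iterations, and each adds at most $\sigma$ indices. Step 0 and all other iterations add only elements of $N[S]$. Therefore $|P|\le\sigma(s+1)$ at all times, and the number of probes is at most $(\Delta+1)\sigma(s+1)$.

Every iteration but the last adds an element of $N[S]$, so there are at most $\sigma+1$ iterations. Each tries $\sigma^{O(s)}$ supports. Together with Lemma 3, this proves the following.

▶ **Theorem 6.** *Suppose that $M$ is skew-diagonal and $\mathrm{LCP}(M,q)$ has an $s$-sparse strict solution. Then Algorithm A finds a sparsest solution with at most $(\Delta+1)^2s(s+1)$ probes, in $\sigma^{O(s)}L^{O(1)}$ time. The hypothesis holds for every solvable skew-symmetric instance all of whose solutions are $s$-sparse.*

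We next reduce the running time. Let $F=N[P]\setminus P$ be the frontier. If $N[S]$ meets $F$ in many indices, then adding all of $F$ makes much progress. If it meets $F$ in few indices, we can afford to search for them.

▶ **Definition 7.** A set $Z\subseteq F$ is *admissible* if some candidate $z$, called a *witness*, satisfies $z_j=0$ and $M_{jP}z_P\ge0$ for all $j\in F\setminus Z$.

▶ **Lemma 8.**

*(a) Every $Z$ with $F\cap N[S]\subseteq Z\subseteq F$ is admissible.*

*(b) A witness for the empty set is a solution.*

*(c) If the empty set is not admissible, every admissible set meets $N[S]$.*

**Proof.** (a) The candidate obtained from $z^*$ by Lemma 5(a) is a witness, because $z^*_j=0$ and $M_{jP}z^*_P=0$ for $j\notin N[S]$.

(b) Such a witness is supported in $P$, so each row $j\in F$ has value $q_j+M_{jP}z_P\ge0$. Now apply Lemma 5(b).

(c) Let $z$ be a witness for a set $Z$ disjoint from $N[S]$, and let $i\in S\setminus P$. Neither $i$ nor any neighbor of $i$ is in $Z$, so $(Mz+q)_i=q_i+M_{iP}z_P$. This is nonnegative, since either $i\in F\setminus Z$ or $M_{iP}=0$. The rows in $P$ are also nonnegative, so Lemma 2 gives $S_z\subseteq S$. It follows that $z_j=0$ and $M_{jP}z_P=0$ for all $j\in Z$. Thus $z$ is a witness for the empty set. ◀

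**Algorithm B** (with an integer parameter $1\le k\le\sigma$)

**Step 0:** Set $P=T$ and $m=k\Delta\sigma$.

**Step 1:** Probe the unprobed indices of $N[P]$. If the empty set is admissible, return a witness.

**Step 2:** Split $F$ into $m$ possibly empty blocks of size at most $\lceil|F|/m\rceil$.

1. If some union $Z$ of $k$ blocks is admissible, set $P\leftarrow P\cup Z$.
2. Otherwise set $P\leftarrow P\cup F$.

Then go to Step 1.

The output is a solution by Lemma 8(b). In case 1, a new element of $N[S]$ enters $P$ by Lemma 8(c). In case 2, more than $k$ new elements of $N[S]$ enter $P$ by Lemma 8(a). Hence case 1 occurs at most $\sigma$ times, and case 2 at most $\sigma/k$ times.

Since $|F|\le\Delta|P|$, case 1 adds at most $|P|/\sigma+k$ indices. It therefore multiplies $|P|+k\sigma$ by at most $1+1/\sigma$. Case 2 multiplies this quantity by at most $\Delta+1$. As $|T|\le\sigma$, we always have

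$$|P|\le e(k+1)\sigma\,(\Delta+1)^{\sigma/k}.$$

Each execution of Step 2 tests at most $m^k\le\sigma^{3k}$ sets. The running time is thus $\sigma^{O(k)}(\Delta+1)^{O(\sigma/k)}L^{O(1)}$. Taking $k=\lceil\sqrt\sigma\,\rceil$, or $k=\lceil\sqrt{\sigma/\log_2\sigma}\,\rceil$ when $\Delta$ is fixed, we obtain the following.

▶ **Theorem 9.** *Under the hypothesis of Theorem 6, a deterministic local algorithm finds a solution in $\sigma^{O(\sqrt\sigma)}L^{O(1)}$ time, where $\sigma=(\Delta+1)s$. For fixed $\Delta$, time $2^{O(\sqrt{s\log s})}L^{O(1)}$ suffices.*

The diagonal entries allow us to treat least squares problems as well.

▶ **Corollary 10.** *Let $A$ have a bounded number of nonzero entries per row and column, and let $b$ be $s$-sparse. Suppose that $\frac12\|Ax-b\|^2+f^\top x$ has an $s$-sparse minimizer over $x\ge0$ at which the gradient is positive outside the support. Given $b$ and the positions of the negative entries of $f$, a minimizer can be found by reading $O(s^2)$ rows and columns of $A$ and entries of $f$.*

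**Proof.** Consider the skew-diagonal instance

$$M=\begin{bmatrix}O&A^\top&-A^\top\\-A&I&O\\A&O&I\end{bmatrix},\qquad q=\begin{bmatrix}f\\b\\-b\end{bmatrix}.$$

Its solutions are the vectors $(x,\max(Ax-b,0),\max(b-Ax,0))$ with $x$ a minimizer. The assumed minimizer yields an $O(s)$-sparse strict solution, so Theorem 6 applies. ◀

## 3 Quadratic lower bounds

In this section, we show that the dependence on $s$ in the probe bound of Theorem 6 is best possible.

▶ **Theorem 11.** *Consider solvable skew-symmetric instances with $\Delta=6$ all of whose solutions are $s$-sparse.*

*(a) Every deterministic local algorithm needs $\Omega(s^2)$ probes.*

*(b) Every randomized local algorithm needs $\Omega(s^2/\log s)$ probes.*

*Both bounds also hold for instances of the form (2).*

The last assertion follows from the others. Given a solvable skew-symmetric instance, take $A=M$, $b=-q$ and $f=q$ in (2). The solutions of the new instance are the pairs of solutions of the old one. Degrees are unchanged, and each probe can be simulated by one probe of the old instance.

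We first show how to complete a partial solution by changing the instance only on a prescribed set.

▶ **Lemma 12.** *Let $M$ be skew-symmetric, $z\ge0$ and $w=Mz+q$. Let $U\subseteq[n]\setminus T$ meet $S_z$. Suppose that*

*(i) for every $i\notin U$, one of $z_i,w_i$ is zero and the other is positive, and*

*(ii) $\sum_{i\notin U}q_iz_i\le0$.*

*Then $z$ can be made a strict solution by changing only $q_U$ and $M_{UU}$. The change preserves skew-symmetry and $T$, and increases each degree by at most two.*

**Proof.** For $i\in U\setminus S_z$, increase $q_i$ until $w_i>0$. Let $U\cap S_z=\{u_1,\dots,u_p\}$. Set $q_{u_j}=0$ for $j\ge2$, and use (ii) to choose $q_{u_1}\ge0$ with $q^\top z=0$. For the resulting $w$, define

$$E_j=\sum_{t\le j}z_{u_t}w_{u_t}\qquad(j=0,\dots,p).$$

Then $E_0=0$, and $E_p=z^\top w=q^\top z=0$ by (i).

For $1\le j<p$, subtract $E_j/(z_{u_j}z_{u_{j+1}})$ from $M_{u_ju_{j+1}}$ and add it to $M_{u_{j+1}u_j}$. This changes $z_{u_j}w_{u_j}$ by $E_{j-1}-E_j$, and so makes it zero. No other row is affected. ◀

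Note that probes outside $U$ cannot distinguish the two instances.

Both lower bounds use the following *skeleton*. Let $\Gamma$ be a rooted tree in which every node has at most two children, and the root $\rho$ has a single child $\rho'$. Write $\pi(u)$ for the parent of $u$, and let $R$ be a set of leaves. Let $H$ be an acyclic digraph whose vertices include the nodes of $\Gamma$. We require that $\rho$ and $\rho'$ have out-degree zero, and all other vertices have out-degree one or two.

The skeleton has a variable $x_u$ for each node of $\Gamma$, a variable $g_u$ for each vertex of $H$, and a variable $y_e$ for each arc $e=(u,v)$. We use these names for the indices as well. The rows are

$$\begin{aligned}
w(x_u)&=1+X\cdot\mathbf 1[u\in R]-x_{\pi(u)}+\sum_{v:\,\pi(v)=u}x_v-g_u,\\
w(g_u)&=1+x_u+2\sum_{e\text{ leaving }u}y_e-\sum_{e\text{ entering }u}y_e,\\
w(y_e)&=1-2g_u+g_v .
\end{aligned}\tag{4}$$

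Here $X>1$ is a constant, $x_{\pi(\rho)}$ stands for $X$, and $x_u$ stands for $0$ if $u\notin\Gamma$. The matrix is skew-symmetric, and $T=\{x_\rho\}$.

A *pattern* is a vertex set $W$ of $H$ that contains $\rho$ and $\rho'$, is disjoint from $R$, and is left by no arc. A *source* of $W$ is a vertex of $W$ entered by no arc from $W$. A node $u\in\Gamma$ is *balanced* if its number of children in $W$ is one when $\pi(u)\in W$, and zero otherwise. For this purpose, $\pi(\rho)$ counts as a member of $W$.

▶ **Lemma 13.** *Let $X$ be large enough in terms of $\Gamma$ and $H$, and let $W$ be a pattern. Let $U$ be a set of $x$- and $g$-indices with $x_\rho\notin U$. Suppose that $U$ contains $g_u$ for every source $u$, and $x_u$ for every unbalanced node $u\notin R$. Then a change as in Lemma 12 turns the skeleton into a solvable instance in which every solution is $4|W|$-sparse and satisfies*

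$$W=\{\rho,\rho'\}\cup\{u\mid g_u>0\}. \tag{5}$$

**Proof.** We define a vector $z$. Set $g_u=1$ for $u\in W$ and $x_u=X$ for $u\in W\cap\Gamma$. Next, process the vertices of $W$ so that the head of each arc precedes its tail. At a vertex $u$ that is not a source, divide the amount $1+x_u+2\sum_{e\text{ leaving }u}y_e$ equally among the variables $y_e$ of the arcs entering $u$ from $W$. All remaining variables are zero. Then $y_e>0$ exactly when the tail of $e$ is in $W$, and $|S_z|\le4|W|$.

We check condition (i) of Lemma 12.

- The row of $y_e$ is $0$ if the tail of $e$ is in $W$, and at least $1$ otherwise.
- The row of $g_u$ is $0$ if $u\in W$ is not a source, and $1$ if $u\notin W$.
- The row of $x_u$ is $1-g_u$ if $u\notin R$ is balanced. If $u\in R$, the row is at least $1$, and $x_u=0$.

For condition (ii), note that the constant term is $1-X$ at $x_\rho$, and $1$ at all other indices of $S_z$. Hence

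$$\sum_{i\notin U}q_iz_i\le-X^2+\sum_iz_i=-X^2+O(X),$$

where the implied constant depends only on $\Gamma$ and $H$. This is negative for large $X$. Finally, $U$ meets $S_z$ because $W$ has a source. So Lemma 12 makes $z$ a strict solution.

By Lemma 2, every solution of the new instance is supported in $S_z$, and its rows in $S_z$ vanish. In particular it has $g_u=0$ for $u\notin W$. If $u\in W\setminus\{\rho,\rho'\}$, take an arc $e=(u,v)$. The row of $y_e$ is unchanged and vanishes, so $2g_u=1+g_v>0$. This proves (5). ◀

**Proof of Theorem 11(a).** Let the subtree of $\Gamma$ at $\rho'$ begin with a complete binary tree of height $2h$. Put $Q=4^h$. Below each of the $Q$ bottom nodes of this binary tree, attach a path of $3(Q+1)$ new nodes, called a *tail*. Let $H$ have an arc from each node to its grandparent, and let $R=\emptyset$. The skeleton has degree at most six, and the $x$- and $g$-indices of tail nodes have degree at most three.

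Suppose that a deterministic algorithm uses at most $Q$ probes when $s\ge120\cdot2^h$. Run it on the skeleton, and record its probes up to the $Q$-th. Let $n_\tau$ be the number of recorded probes of $x$- and $g$-indices on the tail $\tau$. Divide $\tau$ into consecutive triples of nodes. Among the first $n_\tau+1$ triples, fix one whose $x$- and $g$-indices were not probed.

We build a random pattern. Start with $W=\{\rho,\rho'\}$ and go down the tree. At each non-leaf node $u\ne\rho$ with $\pi(u)\in W$, add a uniformly random child of $u$ to $W$. Then, in every tail, remove from $W$ all nodes below the middle node of the fixed triple.

The result is closed under taking grandparents, so it is a pattern. Its sources and unbalanced nodes all lie in the fixed triples. We may therefore apply Lemma 13 with $U$ consisting of the $x$- and $g$-indices of these triples. The resulting instance has degree at most six, and agrees with the skeleton on all recorded probes.

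We now estimate $|W|$. For $0\le j\le h$, a node of depth $2j$ or $2j+1$ belongs to $W$ with probability $2^{-j}$. Hence the expected number of nodes of $W$ outside the tails is at most $3\cdot2^h$. A tail meets $W$ only if the node above it, or that node's parent, is in $W$. This has probability at most $2\cdot2^{-h}$. Therefore

$$\mathbb E|W|\le3\cdot2^h+\sum_\tau 2\cdot2^{-h}\cdot3(n_\tau+1)\le15\cdot2^h .$$

Conditioned on either choice at $\rho'$, the expectation is at most $30\cdot2^h$. So there are two different patterns of size at most $30\cdot 2^h$.

In both corresponding instances, all solutions are $120\cdot2^h$-sparse. The algorithm receives the same answers on both, and returns the same vector. By (5) they have no common solution, a contradiction. Choosing the largest $h$ with $120\cdot2^h\le s$ proves (a). ◀

**Proof of Theorem 11(b).** Let $m=2^h$, and let $k=2^a$ be the largest power of two not exceeding $m/h$. We take $h$ large enough that $k\ge8$.

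All leaves of $\Gamma$ have depth $2a+2h-1$. A non-leaf node has two children if its depth is odd and less than $2a$, or even and at least $2a$. Otherwise it has one child. The $k$ subtrees rooted at depth $2a$ are called *branches*, and each has $m$ leaves.

The digraph $H$ consists of

- an arc from each node to its grandparent;
- in each branch, a directed path through all parents of leaves;
- a complete binary in-tree of height $2h$ rooted at each leaf, and one rooted at the first vertex of each of these paths.

Apart from their roots, the in-trees consist of new vertices. Each has $m^2$ bottom vertices.

Independently and uniformly, choose a *marked* leaf $\ell_t$ in each branch $t$, a branch $i$, and a bottom vertex in each in-tree. Let $R$ be the set of unmarked leaves. The skeleton has degree at most six, and depends only on $\ell_1,\dots,\ell_k$.

Take the chosen bottom vertices in the in-trees of the marked leaves and in the in-tree of the path of branch $i$. Let $W$ be the set of vertices reachable from these $k+1$ vertices. Then $W$ is a pattern, and these vertices are its sources. Its nodes of odd depth are those on the paths from $\rho$ to the marked leaves. Its nodes of even depth are those in branch $i$ or on the path from $\rho$ to it. Thus $|W|=O(m+kh)=O(m)$.

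No node has two children in $W$. Moreover, for a non-leaf node $u$, the conditions "$\pi(u)\in W$" and "$u$ has a child in $W$" are equivalent:

- At even depth at most $2a$, both hold.
- At even depth greater than $2a$, both say that $u$ is an ancestor of a marked leaf.
- At odd depth less than $2a$, both say that $u$ is an ancestor of branch $i$.
- At odd depth greater than $2a$, both say that $u$ lies in branch $i$.

So the only unbalanced nodes are the leaves of branch $i$, and all of them except $\ell_i$ are in $R$. Apply Lemma 13 with $U$ consisting of $x_{\ell_i}$ and the $g$-indices of the sources. These indices have degree at most two in the skeleton. We obtain a random instance of degree at most six. All its solutions are $O(m)$-sparse, and by (5) each of them determines $i$.

It suffices to show that a deterministic algorithm with at most $Q=km/64$ probes solves this random instance with probability less than $1/2$. Run the algorithm on the skeleton, for at most $Q$ probes. This run is independent of $i$ and of the chosen bottom vertices. Success requires one of the following three events.

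1. *The run probes the $g$-index of a source.* This has probability at most $Q/m^2\le1/64$.

2. *The run probes $x_{\ell_i}$.* At most $8Q/m=k/8$ branches have more than $m/8$ leaves whose $x$-index is probed. Now fix a branch $t$ and the marks in the other branches. Until $x_{\ell_t}$ is probed, the run coincides with the run in which all leaves of branch $t$ belong to $R$. So $\ell_t$ is among the first $m/8$ leaves of its branch to have their $x$-index probed with probability at most $1/8$. The expected number of $t$ for which $x_{\ell_t}$ is probed is therefore at most $k/4$. Since $i$ is independent of the run and the marks, the event has probability at most $1/4$.

3. *The run avoids $U$ and its output is a solution.* The output is independent of $i$, and can be correct for at most one value of $i$. This has probability at most $1/k\le1/8$.

The sum is less than $1/2$. Taking $m=\Theta(s)$, we get $Q=\Omega(m^2/h)=\Omega(s^2/\log s)$. ◀

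## 4 Exponential lower bounds

For a strictly complementary $z^*$, the proof of Lemma 2 works for every monotone instance. One might therefore expect Theorem 6 to extend to all of them. The obstacle is Lemma 5(a): when $\varphi$ is not separable, truncating a solution can increase it. We show that no algorithm can overcome this.

▶ **Theorem 14.** *Let $d,s\ge2$. Consider instances with $M$ symmetric positive definite, $\Delta=2d$ and $|T|=1$, whose unique solution is $s$-sparse and satisfies $z+w>0$. Every randomized local algorithm for this class needs at least $d^{s-1}/2-1$ probes.*

**Proof.** Index the variables by the $n$ nodes of a complete $d$-ary tree with $s$ levels and root $\rho$. For an internal node $v$, put $\delta_v=z_v-\sum_{u:\,\pi(u)=v}z_u$. For each leaf $\ell$, define a symmetric matrix $M^\ell$ by

$$z^\top M^\ell z=\psi(z)-\frac{z_\ell^2}{2n},\qquad \psi(z)=z_\rho^2+\sum_{v\text{ internal}}\delta_v^2+\sum_{u\ne\ell\text{ leaf}}z_u^2 .$$

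A node is adjacent only to its parent, siblings and children, so degrees are at most $2d$.

The form $\psi$ is a sum of $n$ squares, and

$$z_\ell=z_\rho-\sum_{v\text{ internal}}\delta_v-\sum_{u\ne\ell\text{ leaf}}z_u .$$

By the Cauchy–Schwarz inequality, $z_\ell^2\le n\psi(z)$, and so $z^\top M^\ell z\ge\psi(z)/2$. If $\psi(z)=0$, then all leaf entries and all $\delta_v$ vanish, which gives $z=0$. Hence $M^\ell$ is positive definite, and the LCP has a unique solution for every $q$ [6].

Let $\rho=v_1,\dots,v_s=\ell$ be the path to $\ell$. Define

$$z_{v_j}=2ns-\sum_{t=j}^{s-1}t>1\qquad(j=1,\dots,s),$$

and let $z$ be zero elsewhere. Then $\delta_{v_j}=-j$ for $j<s$, and $\delta_v=0$ off the path. Set $q_\rho=1-z_\rho<0$, and $q_v=1$ for $v\ne\rho$. This vector $q$ does not depend on $\ell$. The entries of $w=M^\ell z+q$ are

$$\begin{aligned}
w_\rho&=1+\delta_\rho, &\qquad w_v&=1+\delta_v-\delta_{\pi(v)}\quad(v\ne\rho\text{ internal}),\\
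w_\ell&=1-\frac{z_\ell}{2n}-\delta_{\pi(\ell)}, & w_u&=1+z_u-\delta_{\pi(u)}\quad(u\ne\ell\text{ a leaf}).
\end{aligned}$$

They are $0$ on the path and at least $1$ elsewhere. Thus $z$ is the solution, it satisfies $z+w>0$, and it determines $\ell$.

Each $M^\ell$ is obtained from one fixed matrix by changing the diagonal entry at $\ell$. Choose $\ell$ uniformly, and run a deterministic algorithm for at most $Q$ probes on the fixed matrix. It can succeed on $M^\ell$ only if this run probes $\ell$ or outputs the solution for $\ell$. This has probability at most $(Q+1)/d^{s-1}$, and the bound follows. ◀

Together with the bound obtained from [11] in the introduction, this shows that the probe complexity of positive definite instances is $\Delta^{\Theta(s)}$ for $\Delta\ge4$.

We finally record that, in Theorem 6, it is not enough for one solution of a linear program to be sparse. As in [12], the proof hides a single good leaf in a tree.

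▶ **Proposition 15.** *Let $d,s\ge2$. For instances of the form (2) with $\Delta=d+1$ that have an $s$-sparse solution, every randomized local algorithm needs at least $d^{s-1}/2-1$ probes.*

**Proof.** On the same tree, minimize $\sum_{u\ne\ell\text{ leaf}}x_u$ subject to $x\ge0$, $x_\rho\ge1$, and $\sum_{u:\,\pi(u)=v}x_u\ge x_v$ for every internal node $v$. The indicator vector of the path to $\ell$, with all dual variables zero, is an $s$-sparse solution. In every optimal $x$, the only leaf with a positive entry is $\ell$. Each instance differs from one fixed instance only in the cost of $x_\ell$, so the last paragraph of the preceding proof applies. ◀
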